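# Greedy Seeds in Symmetric Heat Conduction Networks: A Sharp Sine Law and a π²/4 Seed Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Heat Conduction (HC) influence model, the C2Greedy algorithm of Golnari, Asiaee, Banerjee and Zhang ranks the users of a network by marginal gain. Submodularity shows that its first $K$ seeds obtain a $1-1/e$ fraction of the best spread of $K$ seeds. It does not show that any constant multiple of $K$ greedy seeds ever reaches that spread. We determine the worst-case quality of the whole ranking on *symmetric* HC networks, in which influence is reciprocal and all seeds have the same cost. For all $K$ and all $T\le \pi^2K/4$, the first $T$ greedy seeds obtain at least a fraction $\sin^2\sqrt{T/K}$ of the best spread of $K$ seeds. This curve is sharp as $K\to\infty$ with $T/K$ fixed. Hence the approximation ratio of C2Greedy on these networks is exactly $\sin^2 1\approx0.708$. Moreover, $\lceil\pi^2K/4\rceil$ greedy seeds are at least as influential as the best $K$ seeds, with no loss in spread and no dependence on the size of the network. Without symmetry, a logarithmic overhead can be necessary for C2Greedy. The proof also applies to forward regression in attractive Gaussian models with known covariances.

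## 1 INTRODUCTION

A viral marketing campaign selects a few users, called *seeds*, in order to maximize the adoption of a product [2]. When users can abandon the product, the natural objective is the number of adopters in the long run. Golnari et al. [1] introduced the Heat Conduction (HC) model for this setting. They showed that its influence spread is monotone and submodular, and they gave a greedy algorithm, C2Greedy, whose steps have closed forms.

C2Greedy does not need to know the budget. It produces one ranking of the users, and a campaign can stop anywhere along it. This suggests a question: *how far down the ranking must a campaign go to do as well as the best $K$ seeds?*

For a general submodular function, the first $T$ greedy choices are guaranteed a fraction $1-(1-1/K)^T$ of the optimum [3]. For $K\ge2$ this never reaches one. The closed forms of [1] contain more information than submodularity, however, and we show that they answer the question when influence is reciprocal.

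The reason is as follows. Greedy does badly when each of its seeds erodes the marginal gains of many optimal seeds at once. In a symmetric network, such a seed also connects the optimal seeds to one another. Their audiences then overlap, which lowers the optimum. We find the exact balance between these two effects. Our contributions are:

- On every symmetric HC network, the first $T$ greedy seeds obtain at least $\sin^2(\min\{\sqrt{T/K},\pi/2\})$ times the best spread of $K$ seeds, simultaneously for all $T$ and $K$.
- On these networks, C2Greedy therefore reaches any feasible target spread with at most $\lceil\pi^2K/4\rceil$ seeds, where $K$ is the minimum possible number.
- We construct symmetric networks that attain the curve as $K\to\infty$. Neither $\sin^2 1$ nor $\pi^2/4$ can be improved for C2Greedy.
- We show that on asymmetric networks with $n$ users, C2Greedy can need more than $(K-1)\ln(n/4K)$ seeds to match the best $K$.

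Section 2 defines symmetric HC networks, and Section 3 writes their spread as a quadratic form. Section 4 states the results, and Section 5 interprets and extends them. The proofs of the theorems are in the Supplementary.

**Related work.** The guarantee in [1] is the general one of Nemhauser, Wolsey and Fisher [3]. For minimizing the number of seeds, the standard greedy analysis loses a logarithmic factor and allows a shortfall in the spread [4]. Khanna and Lucier [5] were the first to show that undirected edges help greedy. Under independent cascade it achieves $1-1/e+c$ for some constant $c>0$. Schoenebeck, Tao and Yu [6] showed that no such constant exists under the progressive linear threshold model.

Our objective also appears in other fields. It is the opinion campaign objective of Gionis, Terzi and Tsaparas [7] on undirected graphs with equal internal opinions. It is also a case of the survey criterion of Ma, Garnett and Schneider [8] for Gaussian random fields. Both papers prove the $1-1/e$ bound. Related greedy analyses by submodularity cover absorbing random walks [9], attractive Gaussian models [10] and column selection for inverse Laplacians [11]. We use the pivoted Cholesky view of greedy selection that appears in [11]. In sparse regression, the guarantees of Das and Kempe [12] depend on a submodularity ratio or on eigenvalues. Zhang [13] showed that $O(K)$ steps of orthogonal matching pursuit suffice for sparse recovery under restricted isometry. We make no spectral assumption.

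Rankings that serve all budgets are studied under the name of incremental optimization. Given exact solutions for each budget, doubling yields a ranking with size overhead 4 [14]. Bienkowski et al. [15] obtain a ranking whose value is within a factor of about 1.373 of optimal at every budget, for any monotone submodular function, without requiring polynomial time. Our overhead $\pi^2/4\approx2.467$ is achieved by plain greedy.

## 2 SYMMETRIC HEAT CONDUCTION NETWORKS

Let $\mathcal V$ be a set of $n$ users. User $i$ has trust weights $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}=1$, and a weight $\beta_i\in(0,1)$ on non-social influence. Self-loops are allowed. Seeds are always active. In each round, a non-seed $i$ becomes active with probability

$$\beta_i b+(1-\beta_i)\sum_j\omega_{ij}x_j,$$

where $x_j\in\{0,1\}$ is the previous state of $j$ and $b\in[0,1]$ is the bias value.

As in [1], we take $b=0$. For $0<b<1$, the results apply to the increase in spread caused by seeding, which is only rescaled by $1-b$. Put $R_{ij}=(1-\beta_i)\omega_{ij}$. The long-run adoption probabilities $v^S$ and the spread $\sigma(S)$ of a seed set $S$ are determined by

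$$v^S=1\ \text{ on }S,\qquad v^S=Rv^S\ \text{ off }S,\qquad \sigma(S)=\sum_{i\in\mathcal V}v^S(i).$$

We call the network **symmetric** if, for all $i$ and $j$,

$$\frac{1-\beta_i}{\beta_i}\,\omega_{ij}=\frac{1-\beta_j}{\beta_j}\,\omega_{ji}.\tag{1}$$

There are two standard cases.

1. All $\beta_i$ are equal and $\omega$ is a symmetric matrix. This includes regular undirected graphs.
2. The network is any undirected graph with edge weights $c_{ij}$ and weighted degrees $\deg_i>0$, with $\omega_{ij}=c_{ij}/\deg_i$ and $\beta_i=1/(1+\deg_i)$. This is the weighting used in [7].

The vertex cover reduction of [1], applied to regular graphs, shows that influence maximization remains NP-hard on symmetric networks.

## 3 INFLUENCE SPREAD AS A QUADRATIC FORM

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its principal submatrices are again Stieltjes, and its inverse is entrywise nonnegative [16].

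Fix a Stieltjes matrix $L$ indexed by $\mathcal V$ and a vector $\mu\ge0$. For $S\subseteq\mathcal V$, let $G^S$ be the inverse of the principal submatrix of $L$ on $\mathcal V\setminus S$, padded with zeros. Write $G=G^\emptyset$ and define

$$u^S=G^S\mu,\qquad f(S)=\mu'(G-G^S)\mu.\tag{2}$$

Each $G^S$ is positive semidefinite and entrywise nonnegative. For $s\notin S$, the Schur complement update (Lemma 1 of [1]) gives

$$G^{S\cup\{s\}}=G^S-\frac{G^S_{:s}G^S_{s:}}{G^S_{ss}},\qquad f(S\cup\{s\})-f(S)=\frac{u^S(s)^2}{G^S_{ss}}.\tag{3}$$

For a symmetric HC network, take $L=\operatorname{diag}(1/\beta_i)(I-R)$ and $\mu=\mathbf 1$. This $L$ is symmetric by (1). It has nonpositive off-diagonal entries and satisfies $L\mathbf 1=\mathbf 1$, so it is Stieltjes. The vector $\mathbf 1-v^S$ vanishes on $S$, and $L(\mathbf 1-v^S)=\mathbf 1$ off $S$. Hence

$$\mathbf 1-v^S=u^S,\qquad \sigma(S)=f(S).$$

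A *greedy sequence* for $f$ starts from $S_0=\emptyset$ and forms $S_{t+1}$ by adding a node of maximum marginal gain, with ties broken arbitrarily. For HC, this is the output of C2Greedy. We write

$$g_t=f(S_{t+1})-f(S_t),\qquad \mathrm{OPT}_K=\max_{|O|\le K}f(O),$$

and we set $S_T=\mathcal V$ for $T\ge n$.

## 4 GREEDY INFLUENCE MAXIMIZATION FOR SYMMETRIC HC

### 4.1 A GUARANTEE FOR EVERY BUDGET

**Theorem 1.** *Let $L$ be a Stieltjes matrix, let $\mu\ge0$, and let $(S_t)$ be a greedy sequence for the function $f$ in (2). For all $K\ge1$, $0\le T<n$ and $\theta\in[0,\pi/2]$,*

$$f(S_T)\ \ge\ \sin^2\theta\cdot\mathrm{OPT}_K+(T-K\theta^2)\,g_T.\tag{4}$$

*Consequently, for all $K\ge1$ and $T\ge0$,*

$$f(S_T)\ \ge\ \sin^2\!\Big(\min\Big\{\sqrt{T/K},\ \frac\pi2\Big\}\Big)\cdot\mathrm{OPT}_K.\tag{5}$$

*In particular, both bounds hold for C2Greedy on every symmetric HC network.*

Table 1 compares (5) with the bound from submodularity. When $T=K$, it improves on the finite form $1-(1-1/K)^K$ for every $K\ge3$.

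**Table 1:** Guaranteed fraction of $\mathrm{OPT}_K$, rounded to three digits.

| $T/K$ | 0.5 | 1 | 1.5 | 2 | $\pi^2/4$ |
|---|---|---|---|---|---|
| $1-e^{-T/K}$ | 0.393 | 0.632 | 0.777 | 0.865 | 0.915 |
| $\sin^2\sqrt{T/K}$ | 0.422 | 0.708 | 0.885 | 0.976 | 1 |

Every quantity in (4) other than $\mathrm{OPT}_K$ is computed by C2Greedy. Optimizing over $\theta$ therefore gives an online upper bound on $\mathrm{OPT}_K$ at no extra cost. It can be used alongside the online bound of Leskovec et al. [17].

### 4.2 REACHING A TARGET SPREAD

The right side of (5) reaches $\mathrm{OPT}_K$ after finitely many steps, which gives the following.

**Corollary 1.** *If some $K$ seeds achieve spread at least $Q$ in a symmetric HC network, then C2Greedy achieves spread at least $Q$ with at most $\lceil\pi^2K/4\rceil$ seeds.*

The algorithm does not need to know $K$, and the target is met in full.

### 4.3 WORST-CASE NETWORKS

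**Theorem 2.** *Let $K,T\ge1$ satisfy $\theta:=\sqrt{T/K}<\pi/2$ and $\varepsilon:=\tan\theta/\sqrt{KT}<1$. There is a symmetric HC network on which the first $T$ choices of C2Greedy are unique and*

$$\sigma(S_T)\le(\sin^2\theta+3\varepsilon)\,\mathrm{OPT}_K.$$

*The network can be taken in either standard case of Section 2. In the first case it has self-loops, and the common $\beta$ depends on $K$ and $T$.*

Fix $0<\lambda<\pi^2/4$, take $T=\lfloor\lambda K\rfloor$, and let $K\to\infty$. Then $\varepsilon\to0$, so the worst-case fraction tends to $\sin^2\sqrt\lambda<1$. Thus the approximation ratio of C2Greedy on symmetric networks is exactly $\sin^2 1$, and the constant in Corollary 1 cannot be lowered.

The constant overhead fails without symmetry, as an adaptation of the standard bad example for greedy set cover [18] shows.

**Theorem 3.** *For all $K\ge2$ and $T\ge1$, there is a directed HC network with a common $\beta$ and $n\le4Ke^{T/(K-1)}$ users on which C2Greedy has $\sigma(S_T)<\mathrm{OPT}_K$.*

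## 5 DISCUSSION

**Social interpretation.** Suppose that user $i$ has value $\mu_i>0$, that the objective is $\sum_i\mu_iv^S(i)$, and that $\mu_i(1-\beta_i)\omega_{ij}/\beta_i$ is symmetric in $i$ and $j$. The calculation of Section 3 applies with $L=\operatorname{diag}(\mu_i/\beta_i)(I-R)$, so Theorem 1 holds for greedy selection under this objective. This covers every undirected graph with a common $\beta$ and $\omega_{ij}=c_{ij}/\deg_i$, provided users are valued by their degrees. We make no claim about the unweighted spread on irregular graphs with a common $\beta$.

**Random walk interpretation.** Consider a connected weighted undirected graph with degree vector $\mu$. The mean hitting time of a nonempty set $S$, from a stationary start, is $\mu'G^S\mu/\mu'\mathbf 1$, with $G^S$ formed from the graph Laplacian. Deleting the row and column of one node makes the Laplacian Stieltjes. So we may fix any first node and apply Theorem 1 to the subsequent greedy choices. It follows that $1+\lceil\pi^2K/4\rceil$ greedily chosen absorbing nodes have mean hitting time at most that of the best $K$ nodes.

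**Gaussian interpretation.** Let $X$ be a Gaussian vector with Stieltjes precision matrix $L$, and let $Y=\mu'X+\xi$, where $\mu\ge0$ and $\xi$ is independent Gaussian noise. Then $G^S$ is the conditional covariance of $X$ given $X_S$, so

$$f(S)=\operatorname{Var}(Y)-\operatorname{Var}(Y\mid X_S).$$

The greedy sequence is forward regression. This setting includes the regression of any coordinate on the others in an *attractive* Gaussian model, meaning one whose full precision matrix is Stieltjes. Indeed, Schur complements of Stieltjes matrices are Stieltjes, and the regression coefficients are nonnegative.

**Corollary 2.** *In this setting, with known covariances, $\lceil\pi^2K/4\rceil$ steps of forward regression explain at least as much variance as the best $K$ variables. If $\mu$ has $K$ nonzero entries, these steps select all of them.*

*Proof.* The first claim is (5). For the second, let $O$ be the support of $\mu$. Then $f(S_T)\ge f(O)=\mu'G\mu$, so $\mu'G^{S_T}\mu=0$. Since $G^{S_T}$ is positive definite on the coordinates outside $S_T$, the vector $\mu$ vanishes there. ∎

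The analysis of Kelner et al. [10] uses geometric decay of the residual variance, so its number of steps grows as the weakest interaction shrinks. Corollary 2 removes this dependence when covariances are known. We do not address sampling error.

## 6 CONCLUSION

On symmetric HC networks, the worst-case quality of the C2Greedy ranking is the curve $\sin^2\sqrt{T/K}$ in the limit of large budgets. The ranking catches up with the best $K$ seeds by step $\lceil\pi^2K/4\rceil$. The proof uses the closed-form update of [1] together with the nonnegativity of the matrices it produces. Our lower bounds concern C2Greedy and do not rule out better algorithms. We leave open the exact curve for a fixed common $\beta$, and whether the guarantee degrades gradually when reciprocity holds only approximately.

## 7 Supplementary

### 7.1 Proof of Theorem 1

Write $G^t=G^{S_t}$, $u^t=u^{S_t}$ and $d_t=\sqrt{g_t}$. If $s$ is the node added to $S_t$, put

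$$\ell_t=G^t_{:s}\big/\sqrt{G^t_{ss}}\ \ge 0.$$

Then $\ell_t'\mu=d_t$. By (3) and the greedy rule, for every node $i$,

$$G^{t+1}=G^t-\ell_t\ell_t',\qquad u^{t+1}=u^t-d_t\ell_t,\qquad 0\le u^t(i)\le d_t\sqrt{G^t_{ii}}.\tag{6}$$

For $i\in S_t$, the last statement holds because all its terms vanish.

We need four lemmas. The first two are standard. Lemma 1 describes the equilibrium charge of an electric network (see [19]), and Lemma 2 is a consequence of submodularity.

**Lemma 1.** *For every $O\subseteq\mathcal V$ there is a vector $\nu^O\ge0$, supported on $O$, such that $G\nu^O=u^0$ on $O$ and*

$$(\nu^O)'u^0=(\nu^O)'G\nu^O=f(O).$$

*Proof.* Let $\nu^O=\mu-Lu^O$. It vanishes off $O$ by the definition of $u^O$. For $o\in O$ we have $(Lu^O)_o=\sum_{j\notin O}L_{oj}u^O(j)\le0$, so $\nu^O\ge0$.

Next, $G\nu^O=u^0-u^O$, which equals $u^0$ on $O$. This gives $(\nu^O)'G\nu^O=(\nu^O)'u^0$. Finally, $(\nu^O)'u^0=\mu'G\nu^O=\mu'(u^0-u^O)=f(O)$. ∎

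**Lemma 2.** *The sequence $d_t$ is nonincreasing.*

*Proof.* For $i\notin S_{t+1}$, let $x=\ell_t(i)/\sqrt{G^t_{ii}}\in[0,1)$. By (6),

$$u^{t+1}(i)\le d_t(1-x)\sqrt{G^t_{ii}}\le d_t\sqrt{1-x^2}\,\sqrt{G^t_{ii}}=d_t\sqrt{G^{t+1}_{ii}}.\qquad∎$$

The next lemma is the key step. For $m,N\ge0$, define the continuous potential

$$\Psi(m,N)=\max_{0\le\eta\le\pi/2}\{m\cos\eta+N\eta\}.$$

If $m\le N$, then $\Psi=\pi N/2$. If $m>N>0$, the maximizer satisfies $\sin\eta=N/m$, and we have $\partial_m\Psi=\cos\eta$ and $\partial_N\Psi=\eta$.

**Lemma 3.** *Let $0<N<m\le dN$ and $B=\sqrt{d^2-1}$. For $a\in[0,N]$, put*

$$m(a)=m-da,\qquad N(a)=\sqrt{N^2-a^2}.$$

*There is $a^*\in(0,N]$ such that $m(a^*)=N(a^*)$, and such that $m(a)>N(a)$ exactly when $a<a^*$. For every $a\in[0,a^*]$,*

$$\Psi(m,N)-\Psi(m(a),N(a))\le Ba.$$

*Proof.* The function $m(a)-N(a)$ is continuous and convex. It is positive at $0$ and nonpositive at $N$. This gives $a^*$.

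For $0\le a<a^*$, define $\eta\in(0,\pi/2)$ by $\sin\eta=N(a)/m(a)$. Then

$$-\frac{\mathrm d}{\mathrm da}\Psi(m(a),N(a))=d\cos\eta+\frac{\eta a}{N(a)}.\tag{7}$$

Put $y=N(a)/(N-a)\ge1$, so that $y-1/y=2a/N(a)$. Since $m(a)\le d(N-a)$, we have $d\sin\eta\ge y\ge1$. It follows that $d\cos\eta\le B$, and that

$$\frac{2a}{N(a)}\le d\sin\eta-\frac1{d\sin\eta}=\frac{B^2-d^2\cos^2\eta}{d\sin\eta}\le(B-d\cos\eta)\,\frac{1+\cos\eta}{\sin\eta}.$$

The last step uses $B\le d$. Therefore

$$\frac{\eta a}{N(a)}\le(B-d\cos\eta)\,\frac{\eta/2}{\tan(\eta/2)}\le B-d\cos\eta.$$

So (7) is at most $B$, and integration proves the lemma. ∎

For $B,a\ge0$, define

$$\psi_B(a)=2Ba+(a-B)_+^2,$$

where $x_+=\max\{x,0\}$. The function $\psi_B(a)-a^2=B^2-(B-a)_+^2$ is nondecreasing in $a$. Hence

$$\psi_B(a)\ge2B\bar a+a^2-\bar a^2\qquad\text{whenever }0\le\bar a\le a.\tag{8}$$

**Lemma 4.** *Let $d_0,\dots,d_T\ge1$ with $d_T=1$, and put $B_t=\sqrt{d_t^2-1}$. Suppose that nonnegative numbers $m_t,N_t,a_t$ satisfy*

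$$m_{t+1}=m_t-d_ta_t,\quad N_{t+1}^2=N_t^2-a_t^2\quad(t<T),\qquad m_t\le d_tN_t\quad(t\le T).$$

*Then, for every $\theta\in[0,\pi/2]$,*

$$C:=\sum_{t<T}\psi_{B_t}(a_t)+N_T^2\ \ge\ 2m_0\sin\theta-\theta^2.$$

*Proof.* We first find $Z\ge0$ and $\bar N\in[0,N_0]$ such that

$$\Psi(m_0,N_0)\le Z+\frac\pi2\bar N,\qquad C\ge2Z+\bar N^2.\tag{9}$$

If $m_0\le N_0$, take $Z=0$ and $\bar N=N_0$. The second inequality holds because $\psi_B(a)\ge a^2$.

Otherwise, let $\tau$ be the first index with $m_{\tau+1}\le N_{\tau+1}$. It exists because $m_T\le N_T$. For $t\le\tau$ we have $N_t<m_t\le d_tN_t$, so $N_t>0$ and Lemma 3 applies to $(m_t,N_t,d_t)$. Let $a_t^*$ be its threshold. Then $a_t<a_t^*$ for $t<\tau$, and $a_\tau\ge a_\tau^*$. Set

$$Z=\sum_{t<\tau}B_ta_t+B_\tau a_\tau^*,\qquad \bar N^2=N_\tau^2-(a_\tau^*)^2.$$

Apply Lemma 3 with $a=a_t$ for each $t<\tau$, and with $a=a_\tau^*$ at step $\tau$. The sum telescopes to the first inequality in (9), because $\Psi(\bar N,\bar N)=\pi\bar N/2$.

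For the second inequality, apply (8) with $\bar a=a_t$ for $t<\tau$, with $\bar a=a_\tau^*$ at step $\tau$, and with $\bar a=0$ afterwards. This gives

$$C\ge2Z+\sum_{t=\tau}^{T-1}a_t^2-(a_\tau^*)^2+N_T^2=2Z+\bar N^2.$$

Now take $\eta=\pi/2-\theta$ in the definition of $\Psi(m_0,N_0)$. By (9) and $N_0\ge\bar N$,

$$\begin{aligned}
C&\ge2m_0\sin\theta+(\pi-2\theta)N_0-\pi\bar N+\bar N^2\\
&\ge2m_0\sin\theta-2\theta\bar N+\bar N^2\\
&\ge2m_0\sin\theta-\theta^2.\qquad∎
\end{aligned}$$

**Completing the proof.** If $g_T=0$, then $u^T=0$. In that case $f(S_T)=\mu'G\mu\ge\mathrm{OPT}_K$, and (4) holds.

Otherwise, rescale $\mu$ so that $g_T=1$. This preserves the greedy sequence and multiplies both sides of (4) by the same factor. By Lemma 2, $d_t\ge d_T=1$ for all $t\le T$. Put $B_t=\sqrt{d_t^2-1}$, so that

$$\sum_{t<T}B_t^2=f(S_T)-T.\tag{10}$$

Let $O$ attain $\mathrm{OPT}_K$, and let $\nu=(\sin\theta)\,\nu^O$. For $o\in O$, define

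$$m_t^o=\nu_ou^t(o),\qquad N_t^o=\nu_o\sqrt{G^t_{oo}},\qquad a_t^o=\nu_o\ell_t(o).$$

By (6), these numbers satisfy the hypotheses of Lemma 4. We also have $G=\sum_{t<T}\ell_t\ell_t'+G^T$, and $G^T$ is entrywise nonnegative. Hence

$$\nu'G\nu\ \ge\ \sum_{t<T}\Big(\sum_oa_t^o\Big)^2+\sum_o(N_T^o)^2.\tag{11}$$

For nonnegative numbers $a^o$ and $B$, we have $\sum_o(a^o-B)_+\le(\sum_oa^o-B)_+$. Therefore

$$\Big(\sum_oa^o\Big)^2+B^2=2B\sum_oa^o+\Big(\sum_oa^o-B\Big)^2\ \ge\ \sum_o\psi_B(a^o).\tag{12}$$

Add (10) and (11), apply (12) at each step $t$, and apply Lemma 4 to each $o$. We obtain

$$\nu'G\nu+f(S_T)-T\ \ge\ \sum_{o\in O}\big(2m_0^o\sin\theta-\theta^2\big)\ \ge\ 2\sin\theta\cdot\nu'u^0-K\theta^2.$$

By Lemma 1, $\nu'G\nu=\sin^2\theta\cdot f(O)$ and $\nu'u^0=\sin\theta\cdot f(O)$. Hence

$$f(S_T)\ge\sin^2\theta\cdot f(O)+T-K\theta^2,$$

which is (4). For $T<n$, choosing $\theta=\min\{\sqrt{T/K},\pi/2\}$ gives (5). For $T\ge n$, (5) follows from $f(\mathcal V)\ge\mathrm{OPT}_K$. ∎

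### 7.2 Proof of Theorem 2

We first build an electric network in which node $i$ has an arbitrary conductance $\mu_i>0$ to ground. The matrix $L$ is the graph Laplacian plus $\operatorname{diag}(\mu)$, so $u^\emptyset=\mathbf 1$. At the end we make all ground conductances equal to one.

**Parameters.** Put $h=\theta/T=1/\sqrt{KT}$, so that $1/K=h\theta$. For $0\le t\le T$, let $\chi_t=\theta-th$. For $1\le t\le T$, let $\epsilon_t=h\tan\chi_{t-1}$. Then $0<\epsilon_t\le\epsilon_1=\varepsilon<1$. For $0\le t\le T$, define

$$q_t=\prod_{j\le t}(1-\epsilon_j),\qquad r_t=\frac1K+\sum_{j>t}\epsilon_j^2,\qquad D_t=\frac1{r_t},\qquad A_t=q_tD_t.$$

The sequence $D_t$ is strictly increasing, $D_T=K$, and $A_0=D_0$. Comparing a sum with an integral gives

$$r_{t-1}>h\theta+h\int_0^{\chi_{t-1}}\tan^2x\,\mathrm dx\ \ge\ h\tan\chi_{t-1}=\epsilon_t.$$

Thus $(1-\epsilon_t)r_{t-1}<r_{t-1}-\epsilon_t^2=r_t$, which says that $A_t<A_{t-1}$. We can therefore define $w_t>0$ and $p_t\in(0,1)$ by

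$$w_tp_t^2=D_t-D_{t-1},\qquad w_tp_t(1-p_t)=A_{t-1}-A_t.\tag{13}$$

**The network.** The nodes are $O=\{o_1,\dots,o_K\}$ and $s_1,\dots,s_T$, with the following conductances:

- $w_tp_t/K$ between $s_t$ and each node of $O$;
- $w_t(1-p_t)$ between $s_t$ and ground;
- $A_T/K$ between each node of $O$ and ground.

Then $L_{s_ts_t}=w_t$. Summing (13) gives $L_{oo}=(A_T+\sum_tw_tp_t)/K=D_T/K=1$ for $o\in O$.

**The greedy choices.** Suppose that $S_t=\{s_1,\dots,s_t\}$ with $t<T$, and eliminate the nodes $s_j$ with $j>t$. Let $J$ be the all-ones matrix. By (13), the Schur complement on $O$ is $I-(K-D_t)J/K^2$, and the reduced right side of the system for $u^t$ is $A_t/K$ at each node of $O$. Solving, we obtain for $o\in O$ and $j>t$

$$G^t_{OO}=I+\Big(r_t-\frac1K\Big)J,\qquad u^t(o)=q_t,$$

$$G^t_{s_js_j}=\frac1{w_j}+p_j^2r_t,\qquad u^t(s_j)=1-p_j+p_jq_t.$$

Since $G^t_{oo}>1$, every node of $O$ has gain less than $q_t^2$. The gain of $s_j$ is $q_t^2\rho_j(t)$, where

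$$\rho_j(t)=\frac{\big(p_j+(1-p_j)/q_t\big)^2}{1/w_j+p_j^2r_t}.$$

This is strictly increasing in $t$, because $q_t$ and $r_t$ are strictly decreasing. Moreover, (13) gives

$$w_jp_j(1-p_j+p_jq_{j-1})=D_j(q_{j-1}-q_j)=D_j\epsilon_jq_{j-1},$$

$$(w_jp_j)^2\Big(\frac1{w_j}+p_j^2r_{j-1}\Big)=(D_j-D_{j-1})D_jr_{j-1}=D_j^2\epsilon_j^2.$$

Hence $\rho_j(j-1)=1$, and $\rho_j(t)<1$ for $t<j-1$. The unique greedy choice is therefore $s_{t+1}$, with gain $q_t^2$. By induction,

$$f(S_T)=\sum_{t<T}q_t^2.$$

Since $G_{OO}\mathbf 1=Kr_0\mathbf 1$, Lemma 1 gives $f(O)=1/r_0$.

**The ratio.** Comparing sums with integrals again,

$$q_t\le\exp\Big(-\int_{\chi_t}^\theta\tan x\,\mathrm dx\Big)=\frac{\cos\theta}{\cos\chi_t},$$

$$f(S_T)\le1+\frac{\cos^2\theta}h\int_0^\theta\sec^2x\,\mathrm dx=1+\frac{\sin\theta\cos\theta}h,$$

$$r_0\le h\theta+\varepsilon^2+h\int_0^\theta\tan^2x\,\mathrm dx=\varepsilon(1+\varepsilon).$$

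Since $\varepsilon=h\tan\theta$, we conclude that

$$\frac{f(S_T)}{f(O)}\le(\varepsilon+\sin^2\theta)(1+\varepsilon)\le\sin^2\theta+3\varepsilon.$$

**Unit ground conductances.** Multiplying all conductances by a constant multiplies all gains by that constant. Choose it so that every ground conductance exceeds $1$ and each of the first $T$ greedy gains exceeds $2$.

At a node with ground conductance $\kappa$, reduce that conductance to $1$ and attach $k=\lceil2(\kappa-1)\rceil$ new leaves. Give each leaf ground conductance $1$. Join it to the node by an edge of conductance $c\in(0,1]$, chosen so that $kc/(1+c)=\kappa-1$.

Eliminating the leaves restores the previous matrix and right side. So, for every set $S$ of old nodes, $G^S$ and $u^S$ are unchanged on the old nodes. The gains of old nodes and the value $f(S)$ are therefore unchanged too.

The new matrix is the identity plus a graph Laplacian, and $\mu=\mathbf 1$. This is an HC network in the second case of Section 2. A leaf $i$ has $u^S(i)\le1$ and $G^S_{ii}\ge1/L_{ii}\ge1/2$, so its gain is at most $2$. Greedy therefore still selects $s_1,\dots,s_T$.

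Finally, adding self-loops to equalize the weighted degrees leaves $L$ unchanged and gives a network in the first case. ∎

### 7.3 Proof of Theorem 3

For $t=T,T-1,\dots,1$, define

$$k_t=3+\Big\lceil\frac1{K-1}\sum_{j>t}k_j\Big\rceil,\qquad M_t=\sum_{j\ge t}k_j.$$

The $k_t$ are nonincreasing in $t$. Since $(K-1)k_t\ge3(K-1)+M_{t+1}$, where $M_{T+1}=0$, we have $k_t>1+M_t/K$.

The network has three kinds of users:

- $o_1,\dots,o_K$, each following only itself;
- $s_1,\dots,s_T$, each following every $o_i$ with weight $1/K$;
- for each $t$, a further $k_t-1$ users who follow only $s_t$.

Suppose that $s_1,\dots,s_{t-1}$ have been seeded. The gain of $s_j$ for $j\ge t$ is $1+(1-\beta)(k_j-1)$. The gain of any $o_i$ is at most $1+M_t/K$, and every other gain is at most $1$. For small $\beta$, greedy therefore selects $s_1,\dots,s_T$, up to ties between interchangeable nodes.

The $o_i$ then remain inactive in the long run, so $\sigma(S_T)\le n-K$. On the other hand, $\sigma(\{o_1,\dots,o_K\})\to n$ as $\beta\to0$. Thus $\sigma(S_T)<\mathrm{OPT}_K$ for small $\beta$.

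Finally, $M_t\le\frac K{K-1}M_{t+1}+4$. Hence

$$n=K+M_1\le K+4(K-1)\Big[\Big(\frac K{K-1}\Big)^T-1\Big]\le4Ke^{T/(K-1)}.\qquad∎$$
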